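\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1.1in]{geometry}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}
\DeclareMathOperator{\EX}{\mathbb{E}}
\DeclareMathOperator*{\argmin}{arg\,min}
\newcommand{\x}{\mathbf{x}}
\newcommand{\uu}{\mathbf{u}}
\newcommand{\vv}{\mathbf{v}}
\newcommand{\X}{\mathbf{X}}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{remark}{Remark}[section]

\begin{document}

\title{Nonparametric regression with one-sided modified ReLU networks:\\ how many negative weights are needed?}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In a modified ReLU network every hidden weight passes through the soft threshold $\alpha(x)=\rho(x-1)-\rho(-x-1)$, where $\rho$ is the ReLU. We ask how often the negative half of $\alpha$ is needed. Keeping it at $\lceil\beta/(2d)\rceil-1$ individual weights is necessary and sufficient for the $l_1$ and squared $l_2$ penalized estimators to retain, up to logarithms, the minimax rate for $\beta$-smooth functions of $d$ variables. The underlying result concerns ordinary ReLU networks: with $K$ negative weights and a sufficiently large fixed depth, their approximation exponent is exactly $\min\{\beta/d,2K\}$. We also find the exponent for every depth $L\ge2$ and every choice of the layers in which negative weights are allowed.

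\vskip.2cm\noindent{\bf Keywords}: approximation rates, monotone networks, negative weights, nonparametric regression
\end{abstract}

\section{Introduction}

Least squares estimators over sparse deep ReLU networks recover a $\beta$-smooth regression function of $d$ variables from $n$ observations at nearly the minimax rate $n^{-2\beta/(2\beta+d)}$ (see \cite{St} for this rate and \cite{OK}, \cite{SH} for the networks). Beknazaryan and Sang \cite{BS} obtained the same guarantee with lasso and ridge penalties. They leave the output layer as it is and pass each hidden weight through
\begin{equation}\label{alpha}
\alpha(x)=\rho(x-1)-\rho(-x-1),\qquad \rho(x)=\max\{x,0\}.
\end{equation}
Their entropy bound rests on the fact that a weight must cross a threshold before it has any effect. The first term $\alpha_+(x)=\rho(x-1)$ of \eqref{alpha} already has this property, and it would let the same nonlinearity act on weights and on neurons. It makes all hidden weights nonnegative, but the unmodified output layer can still subtract. This suggests two questions:

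(i) does the result of \cite{BS} survive if $\alpha$ is replaced by $\alpha_+$?

(ii) if not, at how many weights must the negative half of $\alpha$ be kept?

\noindent For Boolean circuits the counterpart of (ii) was settled by Markov \cite{Ma}, who found the exact number of negations needed to compute all functions of a given number of variables. For ReLU networks, earlier work deals mainly with the case of no negative weights. Such networks are monotone and hence not universal, which is how Wang et al.\ \cite{W} explain the presence of inhibitory connections. They cannot even approximate $\max\{x_1,x_2\}$ \cite{BBHRY}. A maxout network is a difference of two monotone maxout networks of the same size \cite{HL}, but this does not carry over to the ReLU (see \cite{BBHRY}). Closest to our questions, Hundrieser, Kong and Schmidt-Hieber \cite{HKS} show that a univariate input convex ReLU network \cite{AXK} with $s$ neurons has $O(s)$ affine pieces, so its error on $x^2$ is at least of order $s^{-2}$. We are not aware of approximation or estimation rates for a prescribed number of negative weights.

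We prove that each negative weight is worth exactly $2d$ degrees of smoothness. Networks with $s$ parameters, $K$ negative weights and a large enough fixed depth approximate $\beta$-smooth functions at the rate $s^{-\min\{\beta/d,\,2K\}}$, and this exponent cannot be improved. One of the $K$ weights sits in the output layer. Accordingly, the answer to (i) is positive if and only if $\beta\le2d$, and the answer to (ii) is $\lceil\beta/(2d)\rceil-1$, whatever the sample size.

We also determine the exponent for every depth $L\geq2$ and every set of layers in which negative weights are allowed. This includes networks without sign constraints. For these, Petersen and Voigtlaender \cite{PV} attain the exponent $\beta/d$ with depth of order $(1+\beta/d)\log(2+\beta)$, while Gribonval et al.\ \cite{GKNV} show that $L$ hidden layers cannot give an exponent above $2\lceil L/2\rceil$. Our construction closes this gap: the exponent is $\min\{\beta/d,2\lceil L/2\rceil\}$.

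Our lower bounds combine known ways of counting affine pieces (\cite{GKNV}, \cite{HKS}, \cite{SS}, \cite{T}, \cite{Y1}). The main work lies in the matching constructions. The usual ones build polynomials from a tree of approximate multiplications, and each level of the tree uses new subtractions. We instead refine the piecewise linear interpolants of all monomials simultaneously. One negative weight and $O(m)$ positive ones make the mesh $m$ times finer, for any fixed degree. The local Taylor polynomials are then assembled with no further negative hidden weight.

\textit{Notation.} We write $\|\cdot\|_\infty$ for the supremum norm on $[0,1]^d$, $\|\cdot\|_{2,P}$ for the norm of $L_2(P)$, and $\|\cdot\|_2$ when $P$ is uniform on $[0,1]^d$. As in \cite{BS} and \cite{SH}, $\mathcal C^\beta_d(F)$ is the ball of radius $F$ in the H\"older space of order $\beta>0$ on $[0,1]^d$. Throughout, $r$ is the largest integer smaller than $\beta$. Inequalities between vectors or matrices are entry-wise. Positive constants $c,C$ may change from line to line and never depend on $n$ or $s$.

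\section{One-sided modified ReLU networks}

An ordinary ReLU network of depth $L$ is given by
\begin{equation}\label{net}
\mathbf h_0=\x\in[0,1]^d,\qquad \mathbf h_l=\rho(W_l\mathbf h_{l-1}+\mathbf b_l)\quad(1\le l\le L),\qquad f(\x)=W_{L+1}\mathbf h_L+b_{L+1}.
\end{equation}
The entries of $W_l$ are the \emph{weights} of layer $l$, and they are \emph{hidden} if $l\le L$. The shifts may always have either sign. The \emph{size} is the number of nonzero weights and shifts. We consider two classes of networks of depth $L$, size at most $s$ and arbitrary width:
\begin{itemize}
\item $\mathcal F_K(L,s)$, in which at most $K$ weights, output weights included, are negative;
\item $\mathcal F(L,S,s)$, for $S\subset\mathbb N$, in which $W_l\ge0$ for every $l\le L$ with $l\notin S$.
\end{itemize}
The approximation power of the second class depends on $S$ through one number. With $\min\emptyset=\infty$, put
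\begin{equation}\label{kappa}
l_1=1,\qquad l_{j+1}=\max\big\{l_j+2,\ \min\{l\in S:l>l_j\}\big\},\qquad \kappa(S,L)=\#\{j:l_j\le L\}.
\end{equation}
Thus $\kappa(\emptyset,L)=1$, $\kappa(\mathbb N,L)=\lceil L/2\rceil$, and always $\kappa(S,L)\le|S|+1$. For finite $S$ let $\kappa(S)=\max_L\kappa(S,L)$.

Now let $\Sigma$ be a set of positions $(l,i,j)$ of hidden weights, which we call \emph{two-sided}. A modified network has parameter matrices $V_1,\dots,V_{L+1}$ and is computed by \eqref{net} with
$$
(W_l)_{ij}=\begin{cases}\alpha((V_l)_{ij}),&(l,i,j)\in\Sigma,\\ \alpha_+((V_l)_{ij}),&(l,i,j)\notin\Sigma,\end{cases}\quad(l\le L),\qquad W_{L+1}=V_{L+1}.
$$
Let $\mathcal G(L,w,\Sigma,F)$ be the class of such networks $g$ with $w$ neurons in each hidden layer and $\|g\|_\infty\le F$. We write $|g|_1$ for the sum of the absolute values, and $|g|_2^2$ for the sum of the squares, of all shifts and all entries of the $V_l$. When every position is two-sided we recover the model of \cite{BS}. Shifts are not displayed there, but they are present in the networks of \cite{SH} that \cite{BS} uses, and without them every network vanishes at the origin.

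We use two kinds of sets $\Sigma$. The set $\Sigma(S)$ consists of all positions in the layers $l\in S$. The set
$$\Sigma_k=\{(3j,1,1):1\le j\le k\},\qquad k\ge0,$$
consists of only $k$ positions.

\section{Main results}

We observe $n$ independent copies $(\X_i,Y_i)$ of a pair satisfying
$$Y=g_0(\X)+\epsilon,\qquad g_0\in\mathcal C^\beta_d(F).$$
Here $\X$ has an arbitrary law $P_\X$ on $[0,1]^d$, and $\epsilon$ is independent of $\X$ with $\EX e^{t\epsilon}\le e^{t^2\sigma^2/2}$ for all real $t$. Let $J(g)$ be either $|g|_1$ or $|g|_2^2$, and let
\begin{equation}\label{erm}
\hat g_n\in\argmin_{g\in\mathcal G(L,w,\Sigma,F)}\bigg[\frac1n\sum_{i=1}^n(Y_i-g(\X_i))^2+\lambda J(g)\bigg]
\end{equation}
be a measurable minimizer. We assume that, for a fixed $c_0\ge1$,
\begin{equation}\label{range}
L\le c_0\log_2n,\qquad w\le n^{c_0},\qquad n^{-1}\log_2^3n\le\lambda\le n^{-1/2}.
\end{equation}

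\begin{theorem}\label{main}
Let either $\Sigma=\Sigma_k$ and $\kappa=k+1$, or $\Sigma=\Sigma(S)$ and $\kappa=\kappa(S)$ for a fixed finite set $S$. Put $\gamma=\min\{\beta/d,2\kappa\}$. There is $L_0$, depending only on $d$ and on $k$ or $S$, such that the following holds under \eqref{range} for $L\ge L_0$ and all large $n$.

{\rm(a)} Uniformly over $g_0\in\mathcal C_d^\beta(F)$ and $P_\X$,
$$\EX\big[\|\hat g_n-g_0\|_{2,P_\X}^2\big]\le C\big(\lambda^{\frac{2\gamma}{2\gamma+1}}+w^{-2\gamma}\big).$$

{\rm(b)} Let $\beta\ge2d\kappa$ and $w\ge\lambda^{-1/(4\kappa+1)}$, and let $P_\X$ be uniform. For every twice continuously differentiable $g_0\in\mathcal C_d^\beta(F)$ that is not affine,
$$c(g_0)\,\lambda^{\frac{4\kappa}{4\kappa+1}}\le\EX\big[\|\hat g_n-g_0\|_2^2\big]\le C\lambda^{\frac{4\kappa}{4\kappa+1}}.$$
\end{theorem}

Take the tuning $\lambda=n^{-1}\log_2^6n$ of \cite{BS}. On very smooth targets, wide networks with $0,1,2,\dots$ two-sided weights then converge at the rates $n^{-4/5},n^{-8/9},n^{-12/13},\dots$, up to logarithms. In the architecture of \cite{BS} the obstruction applies to every estimator and every placement of the two-sided weights.

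\begin{corollary}\label{cor}
Take the depth, width and tuning parameter of \cite{BS}:
$$L=8+(\lceil\log_2n\rceil+5)(1+\lceil\log_2(d\vee\beta)\rceil),\quad w=6(d+\lceil\beta\rceil)\lceil n^{\frac d{2\beta+d}}\rceil,\quad\lambda=\frac{\log_2^6n}{n}.$$
Let $k^*=\lceil\beta/(2d)\rceil-1$. If $\Sigma=\Sigma_{k^*}$, then for all large $n$
$$\EX\big[\|\hat g_n-g_0\|^2_{2,P_\X}\big]\le Cn^{\frac{-2\beta}{2\beta+d}}\log_2^6n.$$
If $\Sigma$ meets at most $k<k^*$ layers, then for every non-affine $g_0\in\mathcal C_d^\beta(F)$
$$\inf_{g\in\mathcal G(L,w,\Sigma,F)}\|g-g_0\|_2^2\ge c(g_0)\,n^{\frac{-4d(k+1)}{2\beta+d}}(\log_2n)^{-4(k+1)},$$
which exceeds the minimax rate by a power of $n$.
\end{corollary}

We next state the results for ordinary networks. For a class $\mathcal F$ put
$$E_\infty(\mathcal F)=\sup_{g_0\in\mathcal C_d^\beta(F)}\inf_{f\in\mathcal F}\|f-g_0\|_\infty,$$
and define $E_2(\mathcal F)$ and $E_{2,P}(\mathcal F)$ in the same way.

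\begin{theorem}\label{weights}
Fix $K\ge1$ and $L\ge3K+2d-1$. For all $s\ge2$,
$$c\max\big\{s^{-2K},(s\log s)^{-\beta/d}\big\}\le E_2(\mathcal F_K(L,s))\le E_\infty(\mathcal F_K(L,s))\le Cs^{-\min\{\beta/d,\,2K\}}.$$
The lower bound $cs^{-2K}$ holds for every $K\ge0$ and every depth, with $c$ independent of $L$.
\end{theorem}

\begin{theorem}\label{layers}
Fix $L\ge2$ and $S\subset\mathbb N$, and let $\kappa=\kappa(S,L)$. For all $s\ge2$,
$$E_2(\mathcal F(L,S,s))\ge c\max\big\{s^{-2\kappa},(s\log s)^{-\beta/d}\big\},$$
and, uniformly over the distributions $P$ on $[0,1]^d$,
$$E_{2,P}(\mathcal F(L,S,s))\le\begin{cases}Cs^{-\min\{\beta/d,\,2\kappa\}},&\beta\ne2d\kappa,\\ Cs^{-2\kappa}\log^3s,&\beta=2d\kappa.\end{cases}$$
\end{theorem}

In particular, two hidden layers with nonnegative weights attain the exponent $\beta/d$ whenever $\beta\le2d$, and no number of further nonnegative layers extends this range.

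\section{Proofs}

The argument has five parts:
\begin{itemize}
\item Subsection 4.1 proves the lower bounds;
\item Subsection 4.2 shows how one subtraction refines the interpolants of all polynomials;
\item Subsection 4.3 assembles local polynomials with nonnegative weights, which proves Theorem \ref{weights}, and converts the result into a modified network;
\item Subsection 4.4 removes the extra layers of that construction and proves Theorem \ref{layers};
\item Subsection 4.5 derives Theorem \ref{main} and Corollary \ref{cor} from an oracle inequality.
\end{itemize}

\subsection{Lower bounds}

\begin{lemma}\label{pieces}
Let a network \eqref{net} have at most $s$ nonzero hidden weights, and let $\nu\le s$ be the number of hidden neurons with a nonzero incoming weight. Restrict $f$ to a line segment.

{\rm(i)} If $W_l\ge0$ for all $l\le L$ outside $S$, then $f$ has at most $(2s+1)^{\kappa(S,L)}$ affine pieces.

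{\rm(ii)} If at most $k$ hidden layers contain a negative weight, then $f$ has at most $(1+2\nu/(k+1))^{k+1}$ affine pieces.

{\rm(iii)} If at most $K$ weights are negative, output weights included, then the segment splits into at most $(2s+1)^K$ intervals on each of which $f$ is convex.
\end{lemma}

\begin{proof}
Consider a block of consecutive hidden layers whose input is affine on an interval. We count the cuts needed to make all its neurons affine, for two types of blocks.

In a block of the first type, all layers after the first have nonnegative weights (compare \cite{HKS}). All pre-activations are then convex, so each is nonpositive on a subinterval, possibly empty. Cut at the endpoints of these subintervals. On each remaining piece every neuron either vanishes or equals its pre-activation, and by induction all neurons are affine. This takes at most two cuts per neuron with a nonzero incoming weight.

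A block of the second type consists of two arbitrary layers (compare \cite{GKNV}). Each nonconstant neuron of its first layer needs at most one cut. A neuron of its second layer with $q\ge1$ nonzero incoming weights has a pre-activation with at most $q+1\le2q$ affine pieces, and needs at most one new cut in each. Hence a block of either type needs at most $2s$ cuts.

For (i), start a block at each $l_j\le L$. By \eqref{kappa}, each of these $\kappa(S,L)$ blocks is of one of the two types. For (ii), start a block at layer $1$ and at each hidden layer with a negative weight. This gives at most $k+1$ blocks of the first type, and hence at most $\prod_j(1+2\nu_j)$ pieces with $\sum_j\nu_j=\nu$. The inequality of arithmetic and geometric means gives the claim.

For (iii), if some output weight is negative, apply (ii) with $k=K-1$. Otherwise use the at most $K+1$ blocks from (ii), but make no cuts for the last one. On each piece $f$ is a constant plus a nonnegative combination of convex functions.
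\end{proof}

\begin{lemma}\label{curv}
Let $g_0$ be twice continuously differentiable and not affine. If a network $f$ has at most $N$ affine pieces on every segment, then $\|f-g_0\|_2\ge c(g_0)N^{-2}$. If $g_0(\x)=-ax_1^2$ with $a>0$, the same holds with convex pieces in place of affine ones.
\end{lemma}

\begin{proof}
In the first case we may replace $(f,g_0)$ by $(-f,-g_0)$. So in both cases there is a cylinder in $[0,1]^d$ on which the second derivative of $g_0$ along the axis is at most $-a<0$. Take a segment $[0,\ell]$ of the cylinder, parallel to the axis, on which $f$ is convex. For $\varphi(t)=t^2(\ell-t)^2$, two integrations by parts give
$$\int_0^\ell(f-g_0)\varphi''\ge a\int_0^\ell\varphi=\frac{a\ell^5}{30}.$$
Since $\int_0^\ell(\varphi'')^2=4\ell^5/5$, we get $\int_0^\ell(f-g_0)^2\ge a^2\ell^5/720$. If at most $N$ lengths $\ell_i$ add up to the height $\ell_0$ of the cylinder, then $\sum_i\ell_i^5\ge\ell_0^5N^{-4}$. Integrating over the base of the cylinder finishes the proof.
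\end{proof}

Taking $g_0=-ax_1^2$ with $a$ small, we obtain the bounds $cs^{-2K}$ and $cs^{-2\kappa}$ of Theorems \ref{weights} and \ref{layers}. The other lower bound does not involve signs and follows from a standard argument.

\begin{lemma}\label{vc}
The class $\mathcal F$ of all networks of a fixed depth $L$ and size at most $s$ satisfies $E_2(\mathcal F)\ge c(s\log s)^{-\beta/d}$.
\end{lemma}

\begin{proof}
Deleting neurons without outgoing weights leaves width at most $s$. So $\mathcal F$ is covered by $e^{Cs\log s}$ architectures with $O(s)$ parameters each. The signs of a ReLU architecture with $p$ parameters and depth $L$ form a class of VC dimension $O(pL\log p)$ \cite{BHLM}. By Sauer's lemma there is an integer $V\asymp s\log s$ such that $\mathcal F$ produces at most $e^V(eN/V)^V$ sign vectors on any $N\ge V$ points.

Let $N=M^d$, and let $\psi$ be smooth, supported in $(0,1)^d$ and equal to $1$ on $[1/4,3/4]^d$. For a small $a>0$, all the functions
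$$g_\xi(\x)=aM^{-\beta}\sum_{\mathbf j\in\{0,\dots,M-1\}^d}\xi_{\mathbf j}\,\psi(M\x-\mathbf j),\qquad\xi\in\{\pm1\}^N,$$
lie in $\mathcal C_d^\beta(F)$. Suppose that each has an approximant $f_\xi\in\mathcal F$ with $\|f_\xi-g_\xi\|_2^2\le2^{-d-4}a^2M^{-2\beta}$. For $\mathbf z$ uniform on $[1/4,3/4]^d$, the expected fraction of indices $\mathbf j$ at which the sign of $f_\xi((\mathbf j+\mathbf z)/M)$ differs from $\xi_{\mathbf j}$ is at most $1/16$. Hence for some $\mathbf z$ at least half of the vectors $\xi$ are reproduced with at most $N/8$ errors. A Hamming ball of radius $N/8$ has at most $2^{0.55N}$ points, so $\mathcal F$ produces at least $2^{0.45N-1}$ sign vectors. This is impossible once $N/V$ exceeds a large constant. Taking the smallest such $M$ proves the lemma.
\end{proof}

\subsection{Refinement of interpolants}

Let $I_Nf$ be the piecewise linear interpolant of $f:[0,1]\to\mathbb R$ at the nodes $i/N$. Let $\mathcal Q_N$ be the space of functions $f=I_Nf$ for which there are polynomials $\pi_0,\pi_1,\pi_2$ of degree at most $r$ with
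$$f(i/N)=\pi_i(i/N),\qquad0\le i\le N.$$
Indices of $\pi$ are read modulo $3$. (Splitting a grid into residue classes to separate hat functions is a familiar device, see \cite{Y2}.) The space $\mathcal Q_N$ contains $I_Nq$ for every polynomial $q$ of degree at most $r$, and its dimension is at most $3(r+1)$ for every $N$.

For $b\in\{0,1,2\}$ and $0\le a\le r$, define $A_{b,a}\in\mathcal Q_N$ by $\pi_{b+1}(t)=t^a$, and $B_{b,a}\in\mathcal Q_N$ by $\pi_b(t)=(t+1/N)^a$. In both cases the other two polynomials are zero. We call these functions the \emph{generators} of $\mathcal Q_N$. They take values in $[0,2^r]$, and the $A_{b,a}$ span $\mathcal Q_N$.

\begin{lemma}\label{refine}
Let $N,m\ge1$ and $\theta_j=j/m$. Every $f\in\mathcal Q_{Nm}$ is a linear combination of the $3(r+1)m$ functions
\begin{equation}\label{stage}
\rho\big((1-\theta_j)A_{b,a}-\theta_jB_{b,a}\big),\qquad b\in\{0,1,2\},\quad0\le a\le r,\quad0\le j<m,
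\end{equation}
formed from the generators of $\mathcal Q_N$. If the polynomials defining $f$ have coefficients bounded by $R$, the combination has coefficients bounded by $C(r)Rm$.
\end{lemma}

\begin{proof}
Since $f(i/N)=\pi_{im}(i/N)$, we have $I_Nf\in\mathcal Q_N$. So $I_Nf$ is a combination of the $A_{b,a}$, which are the functions \eqref{stage} with $j=0$.

Consider the interval $[i/N,(i+1)/N]$ with $i\equiv b\pmod 3$, and put $\tau=(i+1)/N$ and $y=Nt-i$. At $y=\theta_j$, $0\le j\le m$, the value of $f$ is $\pi_{bm+j}(\tau-(1-\theta_j)/N)$. This is a polynomial in $\tau$ of degree at most $r$. Its coefficients are bounded by $C(r)R$ and depend on $i$ only through $b$. Interpolate these coefficients linearly between the points $\theta_j$, and subtract the chord between $y=0$ and $y=1$. This gives
\begin{equation}\label{ripple}
(f-I_Nf)(t)=\sum_{a=0}^r\tau^a\varphi_{b,a}(y),
\end{equation}
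where $\varphi_{b,a}=I_m\varphi_{b,a}$ is bounded by $C(r)R$ and vanishes at $0$ and $1$. Any such function can be written as
$$\varphi_{b,a}(y)=\sum_{j=1}^{m-1}e_{b,a,j}\min\{(1-\theta_j)y,\ \theta_j(1-y)\},$$
where $-e_{b,a,j}$ is its change of slope at $\theta_j$. In particular $|e_{b,a,j}|\le C(r)Rm$.

On the intervals with $i\equiv b$ we have $A_{b,a}=\tau^ay$ and $B_{b,a}=\tau^a(1-y)$. On every other interval one of these two nonnegative functions vanishes identically. Hence \eqref{ripple} yields, on the whole of $[0,1]$,
$$f-I_Nf=\sum_{b,a}\sum_{j=1}^{m-1}e_{b,a,j}\min\{(1-\theta_j)A_{b,a},\ \theta_jB_{b,a}\}.$$
It remains to use $\min\{p,q\}=p-\rho(p-q)$.
\end{proof}

To iterate Lemma \ref{refine} inside a network we must pass signed combinations from one layer to a later one. Inputs and neurons are nonnegative, so they can be copied to the next layer with one weight equal to $1$. We do this without further mention.

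Call a function $Z$ \emph{available} at a layer if any real multiple of $Z$ can be added to the pre-activation of any neuron of that layer, using $O(1)$ weights of permitted signs and a change of the shift.

\begin{lemma}\label{relay}
Let $Z_1,\dots,Z_q$ be affine combinations of neurons of layer $l$, with $p\ge q$ terms in total. At a cost of $O(p)$ in size, they can be made available

{\rm(a)} at layer $l+2$, if negative weights are allowed in layer $l+1$;

{\rm(b)} at any fixed layer $l'\ge l+2$ in which negative weights are allowed;

{\rm(c)} at layer $l+3$, if $q=O(1)$ and a single negative weight is allowed in layer $l+2$.
\end{lemma}

\begin{proof}
In case (a), layer $l+1$ computes $R+Z_i$ and $R-Z_i$, where $R=\max_i\|Z_i\|_\infty$.

In the other cases, split the terms by sign to write $Z_i=Z_i^+-Z_i^-$. Layer $l+1$ computes the $Z_i^\pm\ge0$ with nonnegative weights. Copying them up to layer $l'-1$ proves (b).

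For (c), let layer $l+1$ also compute $T=\sum_i(Z_i^++Z_i^-)$. Layer $l+2$ copies the $Z_i^\pm$ and computes $R-T$, where $R=\|T\|_\infty$. This is the only negative weight. Now $R-Z_i^\pm$ is the sum of $R-T$ and of the other $2q-1$ copied neurons, so both $Z_i$ and $-Z_i$ can be formed with nonnegative weights.
\end{proof}

The idea in (c), to offset positive weights by one common inhibitory signal, is known in computational neuroscience \cite{PAE}.

Fix a finite set $U\subset\{\uu\in\mathbb R^d:\uu\ge0,\ \sum_iu_i\le1\}$ such that, for each $a\le r$, the powers $(\uu\cdot\x)^a$, $\uu\in U$, span the homogeneous polynomials of degree $a$. Such a set exists. Indeed, a linear functional that annihilates $(\uu\cdot\x)^a$ for all $\uu$ in an open set annihilates every monomial of degree $a$, as differentiation in $\uu$ shows. Note that $\uu\cdot\x\in[0,1]$ on the cube.

\begin{proposition}\label{stages}
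Suppose that one of the following holds:
\begin{itemize}
\item negative weights are allowed in the layers of $S$, and $n_j=l_j<\infty$ for $j\le\kappa$;
\item negative weights are allowed at the positions $\Sigma_{\kappa-1}$, and $n_j=3j-2$ for $j\le\kappa$.
\end{itemize}
For every $m\ge1$ there are $n_\kappa$ hidden layers of total size $O(m)$ such that, for all $j\le\kappa$, $\uu\in U$ and $f\in\mathcal Q_{m^j}$, the function $f(\uu\cdot\x)$ is an affine combination of $O(m)$ neurons of layer $n_j$, each bounded by $2^r$. All parameters are $O(m^2)$. If $f$ is defined by polynomials with coefficients $O(1)$, the combination has coefficients $O(m)$.
\end{proposition}

\begin{proof}
Layer $n_1=1$ consists of the neurons $\rho(\uu\cdot\x-i/m)$, $0\le i<m$, $\uu\in U$. Their weights are nonnegative, and the claim for $j=1$ follows.

Suppose that layer $n_j$ has been built. Apply Lemma \ref{relay} to the $6(r+1)|U|$ generators of $\mathcal Q_{m^j}$ evaluated at $\uu\cdot\x$, $\uu\in U$. In the first setting \eqref{kappa} shows that case (a) or (b) makes them available at layer $n_{j+1}$. In the second setting case (c) does, and we number the neurons so that the negative weight is at position $(3j,1,1)$. Layer $n_{j+1}$ then computes the functions \eqref{stage} with $O(1)$ weights each, and Lemma \ref{refine} gives the claim for $j+1$. The intermediate sums have $O(m)$ terms of order $O(m)$, so they and the shifts are $O(m^2)$.
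\end{proof}

\subsection{Approximation with few negative weights}

The next lemma chooses among several functions according to the value of one coordinate. It never has to compute the functions themselves, only their two nonnegative components. A telescoping sum of this kind is used with threshold gates in \cite{MR}.

\begin{lemma}\label{select}
Let $G_j=G_j^+-G_j^-$ with $0\le G_j^\pm\le R$, for $0\le j\le M$. For $t\in[0,1]$ put
\begin{equation}\label{sel}
G^\pm=G_0^\pm+\sum_{j=1}^M\rho\big(G_j^\pm+G_{j-1}^\mp+2R(Mt-j)\big).
\end{equation}
Then $0\le G^\pm\le5M^2R$. If $t\in[(i-1)/M,i/M]$, then $G^+-G^-$ lies between $G_{i-1}$ and $G_i$.
\end{lemma}

\begin{proof}
The bound is immediate. The two $j$-th arguments of $\rho$ differ by $G_j-G_{j-1}$. Both are nonnegative if $j<i$, and both are nonpositive if $j>i$. Since $\rho$ is nondecreasing and $1$-Lipschitz, the two $i$-th terms differ by a number between $0$ and $G_i-G_{i-1}$. Summing over $j$ proves the claim.
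\end{proof}

\begin{proposition}\label{uniform}
In either setting of Proposition \ref{stages}, let $D=n_\kappa+2d+1$ and $\gamma=\min\{\beta/d,2\kappa\}$. For all large $s$ and every $g_0\in\mathcal C_d^\beta(F)$ there is a network $f$ of depth $D$, with permitted signs, such that $\|f-g_0\|_\infty\le Cs^{-\gamma}$. Its size and width are at most $s$, its parameters are bounded by $s^5$, and its output is the difference of two neurons.
\end{proposition}

\begin{proof}
For $\vv\in\{0,1/M,\dots,1\}^d$, write the Taylor polynomial of $g_0$ of degree $r$ at $\vv$ as $\sum_{\uu,a}c_{\vv,\uu,a}(\uu\cdot\x)^a$ with $|c_{\vv,\uu,a}|\le C$. Replace each power $t^a$ by $I_{m^\kappa}t^a$ and call the result $G_\vv$. Then
\begin{equation}\label{local}
|G_\vv(\x)-g_0(\x)|\le C(M^{-\beta}+m^{-2\kappa})\qquad\text{whenever }\max_i|x_i-v_i|\le1/M.
\end{equation}
Take the layers of Proposition \ref{stages}. Split the terms of each of the $(r+1)|U|$ interpolants by sign, and let layer $n_\kappa+1$ compute the two sums. Then $G_\vv=G_\vv^+-G_\vv^-$, where each $G_\vv^\pm$ is a nonnegative combination of $O(1)$ neurons and is at most $Cm^2$.

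Apply Lemma \ref{select} with $t=x_1$ to each family $(G_{(j/M,v_2,\dots,v_d)})_{0\le j\le M}$. Formula \eqref{sel} takes two layers with nonnegative weights, one for the terms and one for the sums. It leaves $(M+1)^{d-1}$ pairs of neurons, indexed by $(v_2,\dots,v_d)$. Repeat with $t=x_2,\dots,x_d$. After $2d$ layers one pair remains, and we let $f$ be its difference. For each $\x$, the value $f(\x)$ is a convex combination of values $G_\vv(\x)$ to which \eqref{local} applies.

The size and the width are $O(m+M^d)$, and the parameters are $O(m^2M^{2d})$. Choose $m=\lfloor cs\rfloor$ and $M=\lfloor(cs)^{1/d}\rfloor$ with $c$ small.
\end{proof}

\noindent\textit{\textbf{Proof of Theorem \ref{weights}}.} The lower bounds were proved in Subsection 4.1. For the upper bound use the second setting with $\kappa=K$. The network of Proposition \ref{uniform} has depth $3K+2d-1$, at most $K-1$ negative hidden weights and one negative output weight. Copying its last two neurons up to layer $L$ adds $O(1)$ to the size. Small values of $s$ are covered by the zero network. \qed

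\begin{corollary}\label{cost}
Let $\Sigma,\kappa,\gamma$ be as in Theorem \ref{main}, and let $L\ge L_0:=11D$. For every $1\le s\le w$ and $g_0\in\mathcal C_d^\beta(F)$ there is $g\in\mathcal G(L,w,\Sigma,F)$ with
$$\|g-g_0\|_\infty\le Cs^{-\gamma}\qquad\text{and}\qquad|g|_1+|g|_2^2\le C(s+L).$$
\end{corollary}

\begin{proof}
For bounded $s$ take $g=0$. Otherwise take $f$ from Proposition \ref{uniform}, and divide $W_l$ by $s^5$ and $\mathbf b_l$ by $s^{5l}$ for $l\le D$. All hidden parameters now lie in $[-1,1]$, and the last two neurons have been divided by $s^{5D}$. Restore them with $10D$ layers that each multiply both by $\sqrt s$, and then copy them up to layer $L$. With $\delta=\|f-g_0\|_\infty$, use the output weights $\pm F/(F+\delta)$. The resulting function is bounded by $F$ and is within $2\delta$ of $g_0$.

As in \cite{BS}, represent a hidden weight $z$ by the parameter $z+\operatorname{sign}z$. Both $\alpha$ and $\alpha_+$ return $z$ when $z\ge0$, and negative $z$ occur only at two-sided positions. There are $20D$ parameters equal to $1+\sqrt s$, and at most $s+2L$ other nonzero parameters, all bounded by $2$.
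\end{proof}

\subsection{Approximation at a prescribed depth}

Proposition \ref{uniform} spends $2d+1$ layers after the last refinement. To avoid them we localize and refine in the same layer. The neurons of that layer can then no longer be shared between cells, so we distribute them over dyadic scales.

\medskip
\noindent\textit{\textbf{Proof of Theorem \ref{layers}}.} Only the upper bound remains. It suffices to construct a network of size $O(s)$ for each integer $s\geq2$.

\emph{Step 1: decomposition.} Let $j_*$ be the largest integer with $2^{j_*d}\le s$. For $0\le j\le j_*$ partition $[0,1]^d$ into dyadic cubes $Q$ of side $h=2^{-j}$. Write each as $[0,1]^d\cap\prod_i(a_i,b_i]$, with $a_i=-1$ in place of $a_i=0$. By inclusion and exclusion over the corners $\vv\in\prod_i\{a_i,b_i\}$, there are signs $\chi_\vv$ with sum zero such that, on $[0,1]^d$,
\begin{equation}\label{corners}
\mathbf 1_Q(\x)=\sum_\vv\chi_\vv\mathbf 1\{\x\le\vv\}=-\sum_\vv\chi_\vv\mathbf 1\{\x\not\le\vv\}.
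\end{equation}
The function $H_\vv(\x)=\sum_i\rho(x_i-v_i)$ vanishes exactly when $\x\le\vv$.

Let $T_Q$ be the Taylor polynomial of $g_0$ of degree $r$ at the center $\x_Q$ of $Q$. Put $D_Q=T_Q-T_{Q'}$, where $Q'$ is the parent of $Q$, and $D_Q=T_Q$ if $j=0$. Then $|D_Q|\le Ch^\beta$ on $Q$, and telescoping gives
\begin{equation}\label{tele}
\Big\|g_0-\sum_QD_Q\mathbf 1_Q\Big\|_\infty\le Cs^{-\beta/d}.
\end{equation}
By rescaling $Q$ and using the equivalence of norms on polynomials of degree at most $r$,
$$D_Q(\x)=\sum_{\uu\in U}q_{Q,\uu}(\uu\cdot\x),\qquad q_{Q,\uu}(t)=h^\beta\sum_{a=0}^rc_{Q,\uu,a}\Big(\frac{t-\uu\cdot\x_Q}{h}\Big)^a,\qquad|c_{Q,\uu,a}|\le C.$$
In particular $|q_{Q,\uu}''(t)|\le Ch^{\beta-2}$ for $|t-\uu\cdot\x_Q|\le2h$.

Let $m_j\ge1$ be integers, chosen in Step 4. For each cube of level $j$ we shall find a function $\widetilde D_Q$ with
\begin{equation}\label{level}
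\sup_Q|D_Q-\widetilde D_Q|\le Ch^\beta(sh^d)^{-2(\kappa-1)}m_j^{-2}.
\end{equation}
We shall also show that $\sum_Q\widetilde D_Q\mathbf 1_Q$ is a bounded pointwise limit of networks with permitted signs, depth at most $L$ and size $O(s+\sum_j2^{jd}m_j)$.

\emph{Step 2: the case $\kappa=1$.} Obtain $\widetilde D_Q$ by interpolating each $q_{Q,\uu}$ with $m_j$ equal pieces on $|t-\uu\cdot\x_Q|\le h/2$. Then \eqref{level} holds. On $Q$ we have $\widetilde D_Q=Z^+-Z^-$, where each $Z^\pm$ is a constant plus a nonnegative combination of $O(m_j)$ first-layer neurons $\rho(\uu\cdot\x-t_i)$. Let $R\ge\|Z^\pm\|_\infty$. As $M\to\infty$,
$$\rho(Z^+-R+MH_\vv)-\rho(Z^--R+MH_\vv)\longrightarrow(Z^+-Z^-)\mathbf 1\{\x\not\le\vv\},$$
and the left side is bounded by $|Z^+-Z^-|$. It is a difference of two second-layer neurons with $O(m_j)$ nonnegative weights. By \eqref{corners}, $\widetilde D_Q\mathbf 1_Q$ is a limit of the required kind and costs $O(m_j)$.

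\emph{Step 3: the case $\kappa\ge2$.} Apply Proposition \ref{stages} with $m=s$ and with $\kappa-1$ in place of $\kappa$, and put $N=s^{\kappa-1}$. Add to layer $l_{\kappa-1}$ the $O(2^{j_*})$ neurons $\rho(x_i-v_i)$. By Lemma \ref{relay}(a) or (b), these neurons and the generators of $\mathcal Q_N$ at $\uu\cdot\x$ can be made available at layer $l_\kappa\le L$. This part is common to all cubes and has size $O(s)$.

Put $\widetilde D_Q(\x)=\sum_\uu(I_{Nm_j}q_{Q,\uu})(\uu\cdot\x)$. The mesh is at most $1/s\le h$, so the error on $Q$ is at most $Ch^{\beta-2}(Nm_j)^{-2}$. Since $Nh\ge(sh^d)^{\kappa-1}$, this gives \eqref{level}. By Lemma \ref{refine}, $\widetilde D_Q$ is a linear combination of $O(m_j)$ functions $\rho(z)$, where each $z$ is a combination of two generators. As $M\to\infty$,
$$\rho(z-MH_\vv)\longrightarrow\rho(z)\mathbf 1\{\x\le\vv\}$$
boundedly. The left side is one neuron of layer $l_\kappa$ with $O(1)$ weights. By \eqref{corners}, $\widetilde D_Q\mathbf 1_Q$ again costs $O(m_j)$.

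\emph{Step 4: choice of $m_j$.} Let $\Delta=2d\kappa-\beta$ and $m_j=\lceil\eta_js2^{-jd}\rceil$, where
$$\eta_j=2^{j\Delta/4}\ \text{ if }\Delta<0,\qquad\eta_j=2^{(j-j_*)\Delta/4}\ \text{ if }\Delta>0,\qquad\eta_j=\frac1{j_*+1}\ \text{ if }\Delta=0.$$
In each case $\sum_j\eta_j\le C$. So the size is $O(s)$, also after the last layer is copied up to layer $L$. Every point lies in one cube of each level, and \eqref{level} gives
$$\Big\|\sum_Q(D_Q-\widetilde D_Q)\mathbf 1_Q\Big\|_\infty\le Cs^{-2\kappa}\sum_{j=0}^{j_*}2^{j\Delta}\eta_j^{-2}.$$
The last sum is $O(1)$ if $\Delta<0$, is $O(2^{j_*\Delta})=O(s^{2\kappa-\beta/d})$ if $\Delta>0$, and equals $(j_*+1)^3$ if $\Delta=0$. Combine this with \eqref{tele}. By dominated convergence, the networks with large $M$ satisfy the resulting bound in $L_2(P)$, with the constant doubled. \qed

\subsection{Oracle inequality}

Oracle inequalities for penalized networks are given in \cite{BS} and \cite{OK}. For the lower bound in Theorem \ref{main} we need a version that also controls the penalty of the estimator.

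\begin{lemma}\label{oracle}
Under \eqref{range}, for every $\Sigma$ and all large $n$, the estimator \eqref{erm} satisfies
$$\EX\big[\|\hat g_n-g_0\|_{2,P_\X}^2+\lambda J(\hat g_n)\big]\le4\inf_{g\in\mathcal G(L,w,\Sigma,F)}\big[\|g-g_0\|_{2,P_\X}^2+\lambda J(g)\big]+C\lambda.$$
\end{lemma}

The proof is in the Appendix.

\medskip
\noindent\textit{\textbf{Proof of Theorem \ref{main}}.} Insert into Lemma \ref{oracle} the network of Corollary \ref{cost} with $s=\min\{w,\lceil\lambda^{-1/(2\gamma+1)}\rceil\}$. By \eqref{range} we have $L\le C\lambda^{-1/(2\gamma+1)}$, and so
\begin{equation}\label{both}
\EX\big[\|\hat g_n-g_0\|_{2,P_\X}^2+\lambda J(\hat g_n)\big]\le C\big(\lambda^{\frac{2\gamma}{2\gamma+1}}+w^{-2\gamma}\big).
\end{equation}
This proves (a) and the upper bound in (b).

In the setting of (b) we have $\gamma=2\kappa$, and \eqref{both} also gives $\EX J(\hat g_n)\le C\lambda^{-1/(4\kappa+1)}$. A nonzero hidden weight comes from a parameter of absolute value above $1$, so $\hat g_n$ has at most $J(\hat g_n)$ of them. By Lemma \ref{pieces}(i), $\hat g_n$ has at most $(2J(\hat g_n)+1)^\kappa$ affine pieces on any segment. Lemma \ref{curv} and Jensen's inequality now give
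$$\EX\|\hat g_n-g_0\|_2^2\ge c\,\EX\big[(2J(\hat g_n)+1)^{-4\kappa}\big]\ge c\,\big(2\EX J(\hat g_n)+1\big)^{-4\kappa}\ge c\,\lambda^{\frac{4\kappa}{4\kappa+1}},$$
with constants that depend on $g_0$. \qed

\medskip
\noindent\textit{\textbf{Proof of Corollary \ref{cor}}.} Since $\beta\le2d(k^*+1)$, the first claim is Theorem \ref{main}(a) with $\gamma=\beta/d$. If $k<k^*$, then $\beta>2d(k+1)\ge2$, so $g_0$ is twice continuously differentiable. Lemma \ref{pieces}(ii) with $\nu\le Lw$ and Lemma \ref{curv} give $\|g-g_0\|_2^2\ge c(g_0)(Lw)^{-4(k+1)}$ for every $g$ in the class. Finally, $4d(k+1)<2\beta$. \qed

\begin{remark}
Corollary \ref{cost} and Lemma \ref{oracle} remain valid, with the same constants, when $\Sigma$ is enlarged. Take $L=\lceil\log_2n\rceil$, $w=n$, $\lambda=n^{-1}\log_2^6n$ and $\Sigma=\Sigma_{k_n}$ with $k_n\le L/3$. If $k_n\to\infty$, however slowly, then \eqref{erm} is minimax up to logarithms for all $\beta$ simultaneously. By Theorem \ref{main}(b), no constant sequence $k_n$ has this property.
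\end{remark}

\section{Appendix}

The proof of Lemma \ref{oracle} follows the complexity regularization argument of Barron \cite{Ba}, with an entropy bound of the type used in \cite{BS} and \cite{SH}.

\medskip
\noindent\textit{Proof of Lemma \ref{oracle}.} Let $j\ge1$ be an integer and suppose that $J(g)\le j$. Then $g$ has at most $j$ nonzero hidden weights, and all its parameters are bounded by $j$. Neurons of layer $L$ with no nonzero incoming weight are constant, and we absorb them into the output shift. Neurons of earlier layers with no nonzero outgoing weight can be discarded. What remains is an ordinary network with at most $\min\{5j,p\}$ nonzero parameters, each bounded by $2j^2$. Here $p\le n^C$ is the number of parameters of the architecture.

Changing each of these parameters by at most $\delta$, within the same bounds, changes the function by at most $\delta(L+1)(2j^2(w+d+1))^{L+1}$ in supremum norm. Choose the positions of the nonzero parameters and round their values. It follows that $\{g\in\mathcal G(L,w,\Sigma,F):J(g)\le j\}$ contains a $1/n$-net $\mathcal N_j$ for the supremum norm with
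$$\log|\mathcal N_j|\le C\min\{j,p\}\,L\log(jn)\le Hj,\qquad H=C\log^2n.$$
For $j>p$ the last step uses that $\log(jn)/j$ decreases in $j$.

For $\|g\|_\infty\le F$ put $u=g-g_0$ and
$$D_n(g)=\frac1n\sum_{i=1}^n\big[(Y_i-g(\X_i))^2-\epsilon_i^2\big]=\frac1n\sum_{i=1}^n\big[u(\X_i)^2-2\epsilon_iu(\X_i)\big].$$
Write $\|\cdot\|$ for $\|\cdot\|_{2,P_\X}$ and let $\theta=1/(4\sigma^2+2F^2)$. Conditioning on $\X$, and using $e^{-z}\le1-z/2$ on $[0,1]$, we get
$$\EX e^{-\theta(u(\X)^2-2\epsilon u(\X))}\le\EX e^{-\theta u(\X)^2/2}\le e^{-\theta\|u\|^2/4}.$$
Consequently,
$$\EX\sum_{j\ge1}\sum_{g\in\mathcal N_j}\exp\Big(n\theta\big[\tfrac14\|g-g_0\|^2-D_n(g)\big]-(H+1)j\Big)\le\sum_{j\ge1}e^{-j}\le1.$$
Comparison with the zero network shows that $\EX J(\hat g_n)<\infty$. In the double sum keep only the term with $j=\lfloor J(\hat g_n)\rfloor+1$ and with the element of $\mathcal N_j$ nearest to $\hat g_n$, and apply Jensen's inequality. Replacing that element by $\hat g_n$ changes the expectations by $O(1/n)$. Therefore
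$$\tfrac14\EX\|\hat g_n-g_0\|^2\le\EX D_n(\hat g_n)+\frac{H+1}{n\theta}\big(\EX J(\hat g_n)+1\big)+\frac Cn.$$
For large $n$, \eqref{range} gives $(H+1)/(n\theta)\le\lambda/2$. For each fixed $g$ in the class, \eqref{erm} gives
$$\EX D_n(\hat g_n)+\lambda\EX J(\hat g_n)\le\EX D_n(g)+\lambda J(g)=\|g-g_0\|^2+\lambda J(g).$$
Together these inequalities yield
$$\tfrac14\EX\|\hat g_n-g_0\|^2+\tfrac\lambda2\EX J(\hat g_n)\le\|g-g_0\|^2+\lambda J(g)+C\lambda,$$
and the lemma follows. \qed

\end{document}
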